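# Optimal-Size CUR Decomposition From Column Energies and a Near-Optimal Number of Entries

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Energy sampling selects columns according to their squared norms. Its relative-error guarantees require a number of whole columns that grows with a squared condition number. We show that this price can be paid in single entries. Let $A$ be a real $m\times n$ matrix whose column energies are known to relative accuracy $\alpha\le 1/2$, and let $K$ be a known upper bound on $\|A_k\|_F^2/\sigma_k^2$. Our algorithm reads
$$\widetilde O\big((m+n)k/\epsilon+K(1+\alpha m)+k^2/\epsilon^4\big)$$
entries. With probability $0.9$, it returns a $(1+\epsilon)$ relative-error CUR decomposition with $O(k/\epsilon)$ columns, $O(k/\epsilon)$ rows and a core of rank at most $k$. The matrix may have full rank, and no incoherence, definiteness or spectral gap is assumed. The entry count, capped at $mn$, is optimal up to logarithmic factors when $k\ge2$, $K\ge C_0k$ and $m,n\ge C_0k/\epsilon^3$, for an absolute constant $C_0$. Without any condition number bound, replacing $K$ by $k/\eta$ adds only $\eta\|A\|_F^2$ to the squared error.

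**INDEX TERMS** CUR decomposition, energy sampling, sublinear algorithm, query complexity.

## I. INTRODUCTION

A CUR decomposition approximates a data matrix $A$ using a few of its columns $C$, a few of its rows $R$, and a small core $U$. Its quality is measured against the truncated singular value decomposition (SVD) $A_k$. Although the result involves a small part of $A$, finding that part usually means reading the whole matrix.

Energy sampling is an exception. Once the squared column norms are known, it gives the additive bound $\|A-A_k\|_F^2+\epsilon\|A\|_F^2$ from $O((m+n)k/\epsilon)$ entries [2], [10]. These norms are often free: they are fixed for normalized data and for sign matrices, and they are easy to maintain under updates. The stronger relative-error bound
$$\|A-CUR\|_F^2\le(1+\epsilon)\|A-A_k\|_F^2\tag{1}$$
is achieved by subspace sampling [3] and adaptive sampling [4], [5]. Boutsidis and Woodruff [6] achieved it with $O(k/\epsilon)$ columns and rows and a rank-$k$ core, which are the optimal orders in the worst case. These relative-error algorithms read all of $A$.

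Xu, Zhao and Zhang [1] asked whether energies can give relative error, and how the cost of the sampling probabilities should be balanced against accuracy. They showed that $O(\tau^2/\epsilon^2)$ columns sampled by the energies of $A_k$ suffice, where $\tau=\|A_k\|_F\|A_k^+\|_F$. Their CUR algorithm then forms a full residual and the core $C^+AR^+$. Thus the condition number multiplies the size of the decomposition, and the whole matrix is still read. This leaves two questions.

1. Given only the column energies, how much of $A$ must be read to obtain (1)?
2. How does the answer depend on the accuracy of the energies?

We answer both up to logarithmic factors, in the parameter range stated in the abstract. The condition number does not affect the size of the decomposition. With accurate energies, it enters the number of entries only as an additive term $K$. With energies known to a constant factor, this term must grow to $mK$, and the transition is linear in the inaccuracy.

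The algorithm has two main ingredients. The first samples columns by their *residual* energies without computing the residual. The second uses a few such samples to make the noise of a sampled matrix product small in every direction. This keeps the factor $1/\epsilon$ from multiplying $K$.

Section II fixes the model and Section III reviews earlier work. Section IV states the algorithms and theorems, and Section V compares the bounds. The proofs are in the Appendix.

## II. NOTATION

Let $A\in\mathbb R^{m\times n}$ be nonzero, with columns $a_j$, rows $A_{(i)}$ and singular values $\sigma_1\ge\sigma_2\ge\cdots$. For $k\le\min\{m,n\}$, write $A_k=U_k\Sigma_kV_k^T$ for its truncated SVD, with $A_0=0$. The orthogonal projector onto the column space of $Z$ is $P_Z$. When $\sigma_k>0$, set
$$\kappa_k^2=\|A_k\|_F^2/\sigma_k^2\le\tau^2.$$

An algorithm is given numbers $N_1,\dots,N_n$ and a parameter $\alpha\in[0,1/2]$ such that
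$$\big|N_j-\|a_j\|_2^2\big|\le\alpha\|a_j\|_2^2,\qquad j=1,\dots,n.\tag{2}$$
It may then read entries of $A$ adaptively. Every entry it reads is counted, including those of $C$ and $R$. No row energies are supplied.

For $\mu>0$, the ridge leverage scores and their sum are
$$\mathrm{lev}_j(\mu)=a_j^T(AA^T+\mu I)^{-1}a_j\le1,\qquad d(\mu)=\sum_i\frac{\sigma_i^2}{\sigma_i^2+\mu}.$$
Halving $\mu$ increases each of these quantities by a factor between one and two. For positive semidefinite (PSD) matrices, $\widehat\Gamma\approx_\mu\Gamma$ means
$$\tfrac12(\Gamma+\mu I)\preceq\widehat\Gamma+\mu I\preceq\tfrac32(\Gamma+\mu I).$$

The algorithm has an accuracy parameter $\epsilon\in(0,1]$ and a budget parameter $\psi\ge1$. Throughout,
$$\gamma=\epsilon/100,\qquad L=\lceil C_1\log(2mn\psi/\epsilon)\rceil,$$
and $C_0,C_1,C_2$ are sufficiently large absolute constants. The notation $\widetilde O$ hides a fixed power of $L$.

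## III. RELATED WORK

### A. SUBLINEAR LOW-RANK APPROXIMATION

Without side information, one unread entry can invalidate any approximation [20]. Sublinear algorithms therefore usually assume structure, such as positive semidefiniteness [8], [9], metric structure [10], or incoherence and sparsity [11], [12]. In particular, Krishnamurthy and Singh [11] test the residual of a column from a few entries under incoherence. Our test uses the known energy of the column instead.

The closest result for general matrices is due to Chepurko et al. [7]. They obtain relative error from a data structure that supports energy sampling of rows and of entries within rows. We compare the two results in Section V.

We also borrow several techniques. Ridge leverage sampling for low-rank approximation is developed in [13], and successive halving of a ridge parameter appears in [14]. Our inner product estimator is the one used by Tang [18]. The second stage of our algorithm is a noisy subspace iteration in the spirit of [19].

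### B. SAMPLING AND REGRESSION

*Lemma 1 (Matrix Concentration [15]):* Let $\Gamma=\sum_j\Gamma_j$ be a sum of $p\times p$ PSD matrices. Put each $j$ in $J$ independently with probability
$$p_j\ge\min\{1,(L/3)\operatorname{tr}((\Gamma+\mu I)^{-1}\Gamma_j)\}.$$
Then $\sum_{j\in J}\Gamma_j/p_j\approx_\mu\Gamma$ with probability at least $1-2pe^{-L/28}$.

This is the matrix Bernstein inequality at deviation $1/2$. After conjugation by $(\Gamma+\mu I)^{-1/2}$, each centered summand and the total variance have norm at most $3/L$.

*Lemma 2 (Sampled Regression):* Let $G\in\mathbb R^{p\times d}$ be known, let $Y\in\mathbb R^{p\times q}$ be fixed, and let $0<\xi\le1$. From $G$ alone, one can draw a weighted sample of $s$ rows whose weighted least-squares solution $\widehat X$ satisfies
$$\|Y-G\widehat X\|_F^2\le(1+\xi)\min_X\|Y-GX\|_F^2$$
with probability at least $1-\delta$, in either of the following cases.

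(a) $s=O(d\log(2d/\delta)+d/(\xi\delta))$, using the leverage scores of $G$ [3], [16].

(b) $s=O(d/\xi)$ and $\delta=0.01$, using the method of Chen and Price [17]; see also [10, Theorem 2.2].

In both cases $\widehat X$ is a known matrix times the sampled rows of $Y$. The arithmetic cost is $(p+q)\operatorname{poly}(d/(\xi\delta))$, up to logarithms.

## IV. MAIN RESULT

### A. COLUMN SELECTION VIA RESIDUAL ENERGY SAMPLING

For a known approximation $y$ to a column $a$,
$$\|a-y\|_2^2=\|a\|_2^2-\|y\|_2^2-2\langle a-y,y\rangle.\tag{3}$$
Only the last term needs to be estimated, and the variance of its estimate shrinks with the residual. Algorithm 1 draws a random threshold first, and then estimates the residual just accurately enough to compare it with that threshold.

> **Algorithm 1** Residual Energy Sampling
>
> **Input:** known matrices $D$ and $X=(x_1,\dots,x_n)$, offsets $\omega_j\ge0$, and $\mu>0$.
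>
> Define the unknown quantities $h_j=\|a_j-Dx_j\|_2^2+\omega_j$ and $p_j=\min\{1,Lh_j/\mu\}$. Independently for each $j$:
>
> 1. Draw $\theta_j$ uniformly from $(0,\mu/L]$. Set $y=Dx_j$ and $s=\lceil64\|y\|_2^2/\theta_j\rceil$. If $Ls\ge m$, go to step 4.
> 2. Draw $Ls$ independent row indices with probabilities $y_i^2/\|y\|_2^2$, and evaluate $(A_{ij}-y_i)\|y\|_2^2/y_i$ for each. Let $\zeta$ be the median of $L$ averages of $s$ values each. If $y=0$, set $\zeta=0$.
> 3. Set $\widehat h_j=N_j-\|y\|_2^2-2\zeta+\omega_j$. If $\widehat h_j+2\alpha N_j<\theta_j/2$, discard $j$.
> 4. If $j$ was not discarded, read $a_j$ and compute $h_j$. Select $j$ and record $p_j$ if $h_j\ge\theta_j$.

*Theorem 3 (Residual Energy Sampling):* Assume (2). With probability at least $1-ne^{-L/8}$, Algorithm 1 selects exactly the set $\{j:h_j\ge\theta_j\}$. This set contains each $j$ independently with probability $p_j$. The expected number of entries read is
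$$\widetilde O\Big(n+\frac m\mu\sum_jh_j+(1+\alpha m)\frac{\|A\|_F^2}{\mu}\Big).$$

### B. BALANCED MATRIX PRODUCTS

We next estimate $P_ZA$ for a known matrix $Z$ with $d$ orthonormal columns. Leverage sampling bounds the total variance over all $d$ directions. We need a bound on just $k$ directions, but we do not know which ones, and $d$ may be of order $k/\epsilon$. Algorithm 2 identifies the less noisy half of the subspace, estimates the product there, and recurses on the other half.

> **Algorithm 2** Balanced Product
>
> **Input:** $D$, $X$, $\mu$, a sample size $r$, and $Z$ with orthonormal columns.
>
> Let $B=A-DX$, with columns $b_j$. An entry of $B$ costs one entry of $A$. Set $Y=P_ZDX$. While $Z$ has $e\ge1$ columns:
>
> 1. Let $z_i^T$ be row $i$ of $Z$, and let $\bar z_i=z_i/\|z_i\|_2$, or $0$ if $z_i=0$. Define $\Gamma_j=\sum_iB_{ij}^2\bar z_i\bar z_i^T$.
> 2. Run Algorithm 1 with zero offsets to obtain a fresh set $J$. Form $\widehat\Gamma=\sum_{j\in J}\Gamma_j/p_j$.
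> 3. Let $F$ contain orthonormal eigenvectors for the $\lceil e/2\rceil$ smallest eigenvalues of $\widehat\Gamma$, and let $F_\perp$ contain the others.
> 4. Draw $r$ independent rows with probabilities $\pi_i=\|z_i\|_2^2/e$. Add the average of $ZFF^Tz_iB_{(i)}/\pi_i$ to $Y$.
> 5. Replace $Z$ by $ZF_\perp$.
>
> **Return** $Y$ in factored form.

The right-hand version estimates $AP_W$, where $W\in\mathbb R^{n\times d}$ has orthonormal columns and rows $w_j^T$. It starts from $DXP_W$ and uses $\Gamma_j=\|b_j\|_2^2\bar w_j\bar w_j^T$. In step 4 it draws columns with probabilities $\pi_j=\|w_j\|_2^2/e$ and averages $b_jw_j^TFF^TW^T/\pi_j$. Both versions need only column energies.

*Theorem 4 (Balanced Product):* Assume (2), and let the input $Z$ have $d$ columns. Algorithm 2 makes at most $L$ iterations and returns $Y=P_ZA+E$, whose columns lie in the range of $Z$. Except with probability $O((m+n)Le^{-L/28})$ over the calls to Algorithm 1, every fixed $G$ with at most $k$ orthonormal columns satisfies
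$$\mathbb E\|G^TE\|_F^2\le\frac1r\min\big\{2d\|B\|_F^2,\ k(6\|B\|_F^2+3d\mu)\big\}.\tag{4}$$
The expectation is over the draws in step 4. The right-hand version returns $AP_W+E$, whose rows lie in the range of $W$, with the same bound on $\mathbb E\|EG\|_F^2$.

### C. ADAPTIVE CUR VIA ENERGY SAMPLING

> **Algorithm 3** CUR From Column Energies
>
> **Input:** $k$, $\epsilon$, $\psi$ and the numbers in (2). Set $T=\lceil\log_2(12\psi)\rceil$, $c_*=13Lk/\gamma$ and $r=\lceil C_2L^4k/\gamma\rceil$.
>
> *Stage 1: coarse approximation.* Let $D_0$ be empty and $\mu_0=2\sum_jN_j$. For $t=1,\dots,T$:
>
> 1. Approximately minimize $\|A-D_{t-1}X\|_F^2+\mu_{t-1}\|X\|_F^2$. To do so, apply Lemma 2(a), with $\xi=1$ and $\delta=1/(100L)$, to $D_{t-1}$ stacked on $\sqrt{\mu_{t-1}}I$.
> 2. Run Algorithm 1 on $D_{t-1},X,\mu_{t-1}$ with $\omega_j=\mu_{t-1}\|x_j\|_2^2$.
> 3. Let $D_t$ consist of the $c_t$ selected columns $a_j/\sqrt{p_j}$, and set $\mu_t=\mu_{t-1}/2$. Leave the loop if $c_t>c_*$.
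>
> Call the final values $D,c,\mu$. Compute a new $X$ by applying Lemma 2(a), with the same $\xi,\delta$, to $\min_X\|A-DX\|_F^2$.
>
> *Stage 2: refinement.* Let $Z_0$ be an orthonormal basis for the range of $D$. For $t=0,\dots,L-1$, use Algorithm 2 with $D,X,\mu,r$ as follows.
>
> 4. Estimate $P_{Z_t}A$. Let $W_t$ be an orthonormal basis for the row space of the estimate.
> 5. Estimate $AP_{W_t}$. Let $Z_{t+1}$ be an orthonormal basis for the span of its columns and those of $D$.
>
> *Stage 3: decomposition.* Put $Z=Z_L$ and $W=W_{L-1}$.
>
> 6. Apply Lemma 2(a), with design $W\otimes Z$, $\xi=\gamma^2$ and $\delta=0.01$, to $\min_M\|A-ZMW^T\|_F^2$. Call the solution $\widehat M$. Let $W_*$ be an orthonormal basis for the row space of $Z\widehat M_kW^T$.
> 7. Apply Lemma 2(b) with $\xi=\gamma$ to fit $A\approx(CT_1)W_*^T$, where $C$ consists of the sampled columns.
> 8. Apply it again, with design $CT_1$, to fit $A\approx CT_1(T_2R)$, where $R$ consists of the sampled rows.
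>
> **Return** $C$, $U=T_1T_2$ and $R$.

*Theorem 5 (CUR From Column Energies):* Let $A$ be any nonzero real matrix, and assume (2). Let $\ell$ be the number of indices $i\le k$ with $\sigma_i^2\ge\|A\|_F^2/\psi$. With probability at least $0.9$, Algorithm 3 reads
$$\widetilde O\big((m+n)k/\epsilon+\psi(1+\alpha m)+k^2/\epsilon^4\big)\tag{5}$$
entries and returns $O(k/\epsilon)$ columns $C$, $O(k/\epsilon)$ rows $R$ and a core $U$ of rank at most $k$ such that
$$\|A-CUR\|_F^2\le(1+\epsilon)\|A-A_\ell\|_F^2.$$
On the same event it uses $\widetilde O(m+n+\psi(1+\alpha m))\operatorname{poly}(k/\epsilon)$ arithmetic operations.

As usual, an SVD of a $p\times d$ matrix with $p\ge d$ is counted as $O(pd^2)$ operations. Stopping the algorithm when it exceeds its budget makes the cost bounds deterministic.

*Corollary 6 (Relative and Mixed Error):* Assume (2). The following hold with the sizes and success probability of Theorem 5.

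(a) Given $K\ge\kappa_k^2$, the relative-error bound (1) is achieved with $\psi$ replaced by $K$ in (5).

(b) For any $A$ and $\eta\in(0,1]$, the bound
$$\|A-CUR\|_F^2\le(1+\epsilon)\|A-A_k\|_F^2+\eta\|A\|_F^2$$
is achieved with $\psi$ replaced by $k/\eta$ in (5).

*Remark 7:* Suppose that $\alpha\le1/m$ and $m+n\ge k/\epsilon^3$, and take $\eta=\epsilon/(m+n)$. Then $\widetilde O((m+n)k/\epsilon)$ entries give relative error $1+2\epsilon$ for every matrix with $\|A-A_k\|_F^2\ge\|A\|_F^2/(m+n)$, whatever its condition number. At this cost, classical energy sampling guarantees only an additive error $\epsilon\|A\|_F^2$.

### D. LOWER BOUND

*Theorem 8 (Necessary Number of Entries):* Let $k\ge2$, $\epsilon\in(0,1]$, $\alpha\in[0,1/2]$, $K\ge C_0k$ and $m,n\ge C_0k/\epsilon^2$. Suppose that a randomized algorithm reads at most $Q$ entries and outputs a matrix $\widehat A$, of any form and rank. Suppose that, for every $A$ with $\kappa_k^2\le K$ and every list satisfying (2),
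$$\|A-\widehat A\|_F^2\le(1+\epsilon)\|A-A_k\|_F^2$$
with probability at least $2/3$. Then
$$Q=\Omega\big(\min\{mn,\ (m+n)k/\epsilon+K(1+\alpha m)\}\big).$$

If also $m+n\ge k/\epsilon^3$, the last term of (5) is dominated by the first. No entry needs to be read twice, so Corollary 6(a) then matches Theorem 8 up to logarithms.

For $\alpha=0$ the hard inputs are sign matrices. In that case, row energies and energy sampling within rows or columns cannot reduce the number of entries needed.

## V. COMPARISON OF BOUNDS

Table 1 lists guarantees at constant success probability. The comparison is theoretical. We have not optimized constants or powers of $L$, and we report no experiments.

**TABLE 1.** Entries needed to produce the factors explicitly.

| Method | Side information or assumption | Error | Entries read |
|---|---|---|---|
| Energy sampling [2], [10] | Approximate energies | Additive | $O((m+n)k/\epsilon)$ |
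| Xu et al. [1] | Energies of $A_k$, bound on $\tau$ | Relative | Whole matrix |
| Boutsidis and Woodruff [6] | None | Relative | Whole matrix |
| Bakshi et al. [9] | $A$ is PSD | Relative | $\widetilde O(nk/\epsilon)$ |
| Chepurko et al. [7] | Sampling data structure, spectral estimates | Relative | $\widetilde O(n\psi_\lambda/\epsilon^2)$ for the row factor alone |
| Corollary 6(a), $\alpha\le1/m$ | Column energies, $K\ge\kappa_k^2$ | Relative | $\widetilde O((m+n)k/\epsilon+K+k^2/\epsilon^4)$ |

Here $\psi_\lambda$ is a regularized squared Frobenius condition number. The algorithm of [7] finds an implicit description of its factors in time that is polylogarithmic in the dimensions and includes a term $\psi_\lambda^2/\epsilon^4$. It can therefore be faster when that description suffices. Our algorithm uses weaker access, produces factors of optimal size, and depends linearly and additively on $K$.

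Theorem 8 also explains the cost of ordinary energy sampling. A method that knows the column energies only up to a constant factor must read $\Omega(m\min\{n,K\})$ entries, the equivalent of $\min\{n,K\}$ whole columns.

## VI. CONCLUSION

Column energies contain enough information to construct a relative-error CUR decomposition of optimal size without forming a residual. When $k\ge2$, $K\ge C_0k$ and $m,n\ge C_0k/\epsilon^3$, the number of entries needed for matrices with $\kappa_k^2\le K$ is
$$\widetilde\Theta\big(\min\{mn,\ (m+n)k/\epsilon+K(1+\alpha m)\}\big).$$
We leave open the necessary logarithmic factors, and whether the term $k^2/\epsilon^4$ can be removed for smaller matrices.

## APPENDIX: PROOFS

### A. PROOF OF THEOREM 3

Fix $j$ and its threshold, and drop the subscript. A sampled value in step 2 has mean $\langle a-y,y\rangle$ and second moment at most $\|y\|_2^2\|a-y\|_2^2$. Each average therefore has variance at most $\theta h/64$. By Chebyshev's inequality, its error is at most $\sqrt{\theta h}/4$ with probability at least $3/4$. By Hoeffding's inequality, the median has this accuracy except with probability $e^{-L/8}$.

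On this event, (2), (3) and $\|a\|_2^2\le2N$ give
$$|\widehat h-h|\le(\theta+h)/4+2\alpha N.$$
Hence a column with $h\ge\theta$ survives step 3, and any column that survives step 3 has $\theta\le5h+16\alpha N$. Step 4 is exact, so a union bound proves the first assertion. Since $\theta$ is uniform, $\Pr(h\ge\theta)=p$.

The test, or the direct reading that replaces it, costs $\min\{m,Ls\}$ entries. With $v=64L^2\|y\|_2^2/\mu$, its expected cost is at most
$$L+\int_0^1\min\{m,v/u\}\,du\le L+1+v\ln m,$$
as is seen by splitting the integral at $1/m$. After a test, the column is read with probability at most $L(5h+16\alpha N)/\mu+e^{-L/8}$. The cost bound follows by summing over $j$ and using
$$\|Dx_j\|_2^2\le2\|a_j\|_2^2+2h_j,\qquad\sum_jN_j\le\tfrac32\|A\|_F^2,\qquad mne^{-L/8}\le1.\qquad∎$$

### B. PROOF OF THEOREM 4

The dimension is at least halved in each iteration, so there are at most $L$ iterations. Consider one in which the dimension is $e\le d$, and put
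$$\Gamma=\sum_j\Gamma_j=\sum_i\|B_{(i)}\|_2^2\bar z_i\bar z_i^T.$$
We have $\operatorname{tr}\Gamma_j\le\|b_j\|_2^2$ and $p_j=\min\{1,L\|b_j\|_2^2/\mu\}$. By Theorem 3 and Lemma 1, $\widehat\Gamma\approx_\mu\Gamma$ in every iteration, except with the stated probability.

The successive subspaces do not depend on the draws in step 4. We may therefore condition on successful outcomes of all calls to Algorithm 1.

Since $\operatorname{tr}\Gamma\le\|B\|_F^2$, the $(\lfloor e/2\rfloor+1)$st largest eigenvalue of $\Gamma$ is at most $2\|B\|_F^2/e$. Using both sides of $\widehat\Gamma\approx_\mu\Gamma$ gives
$$F^T\Gamma F\preceq2F^T(\widehat\Gamma+\mu I)F\preceq3\big(2\|B\|_F^2/e+\mu\big)I.$$
Step 4 adds an unbiased estimate of $P_{ZF}B$. Its error $E'$ satisfies
$$\mathbb E[E'E'^T]\preceq\frac er\,(ZF)(F^T\Gamma F)(ZF)^T.$$
The right side has spectral norm at most $(6\|B\|_F^2+3d\mu)/r$ and trace at most $e\|B\|_F^2/r$.

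The ranges of the matrices $ZF$ form an orthogonal decomposition of the input subspace. Their errors are independent and centered, so $\mathbb E[EE^T]$ is block diagonal in this decomposition. It obeys the same spectral bound. Its trace is at most $2d\|B\|_F^2/r$, because the values of $e$ sum to at most $2d$. These two bounds give (4).

For the right-hand version, $\Gamma=\sum_j\|b_j\|_2^2\bar w_j\bar w_j^T$, and again $\operatorname{tr}\Gamma_j\le\|b_j\|_2^2$. The concentration step is unchanged, and the variance calculation applies to $B^T$. ∎

### C. THE COARSE APPROXIMATION

Write $\Delta=\|A-A_\ell\|_F^2$, so that
$$d(\mu)\le k+\Delta/\mu.\tag{6}$$

Algorithm 3 calls Algorithm 1 $O(L^2)$ times. We analyze each call using the independent sample described in Theorem 3. For large $C_1$, the total probability that a call returns a different set, or that an application of Lemma 1 fails, is at most $0.01$. This includes the exceptional events of Theorem 4. We call these events *sampling failures*.

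*Lemma 9:* Outside sampling failures and a further event of probability at most $0.02$, Stage 1 has the following properties, where $B=A-DX$.

(i) $\|(I-P_D)A\|_2^2\le\mu$ and $\mu\ge\|A\|_F^2/(24\psi)$.

(ii) Either $\ell\mu\le\gamma\Delta$, or $\ell\ge1$ and $\mu\le\sigma_\ell^2/4$.

(iii) Every $c_t$ is $\widetilde O(k/\epsilon)$, and $c\le7L(k+\Delta/\mu)$.

(iv) The ratio $\sum_jh_j/\mu_{t-1}$ in every iteration, and the final ratio $\|B\|_F^2/\mu$, are $\widetilde O(k/\epsilon)$.

(v) $\|(I-P_D)A_\ell\|_F^2\le300L\Delta$ and $\|B\|_F^2\le602L\Delta$.

*Proof:* There are at most $T+1\le L$ regressions, so all succeed except with probability $0.01$.

We first show by induction that $D_tD_t^T\approx_{\mu_t}AA^T$. This holds at $t=0$, since $\|A\|_F^2\le\mu_0\le3\|A\|_F^2$. For any matrix $D'$ and any $\lambda>0$,
$$\min_x\big\{\|a-D'x\|_2^2+\lambda\|x\|_2^2\big\}=\lambda a^T(D'D'^T+\lambda I)^{-1}a.\tag{7}$$
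In iteration $t$, each $h_j$ is at least its minimum in (7), and $\sum_jh_j$ is at most twice the sum of these minima. The induction hypothesis therefore gives
$$\frac{h_j}{\mu_{t-1}}\ge\frac23\mathrm{lev}_j(\mu_{t-1})\ge\frac13\mathrm{lev}_j(\mu_t),\qquad\sum_j\frac{h_j}{\mu_{t-1}}\le4d(\mu_{t-1}).\tag{8}$$
Lemma 1 with $\Gamma_j=a_ja_j^T$ completes the induction.

Testing the final approximation on vectors orthogonal to the range of $D$ gives the first part of (i). The second part follows from $2^T\le24\psi$.

By (8), $d(\mu_t)\le\sum_jp_j\le4Ld(\mu_t)$. Applying Lemma 1 to the scalars $\Gamma_j=p_j$, with ridge parameter $L$, gives
$$\tfrac12(d(\mu_t)-L)\le c_t\le6Ld(\mu_t)+L/2.\tag{9}$$
If iteration $t$ is executed, then $c_{t-1}\le c_*$. It follows that $d(\mu_{t-1})\le3c_*$; for $t=1$, use $d(\mu_0)\le1$. Thus $d(\mu_t)\le6c_*$. Together with (6), (8) and (9), this proves (iii) and the first part of (iv). The second part follows from (7), which gives
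$$\|B\|_F^2\le2\|(I-P_D)A\|_F^2\le4\mu d(\mu).$$

If the loop ends with $c>c_*$, then (9) gives $d(\mu)\ge2k/\gamma$, and (6) gives $k\mu\le\gamma\Delta$. Otherwise $\mu=\mu_T\le\|A\|_F^2/(4\psi)$, which is at most $\sigma_\ell^2/4$ if $\ell\ge1$. When $\ell=0$, the first alternative of (ii) is trivial. This proves (ii).

For (v), write $D_t=AS_t$, where $S_t$ is the rescaled sampling matrix. Conditional on the past, $\mathbb E\|(A-A_\ell)S_t\|_F^2\le\Delta$. Apply Markov's inequality to the sum over the executed iterations. Except with probability $0.01$, the final sampling matrix $S$ satisfies
$$\|(A-A_\ell)S\|_F^2\le100L\Delta.$$

In the first case of (ii), property (i) gives $\|(I-P_D)A_\ell\|_F^2\le\ell\mu\le\Delta$. In the second case, $DD^T\succeq(AA^T-\mu I)/2$ gives $V_\ell^TSS^TV_\ell\succeq\frac38I$. Since $(I-P_D)AS=0$,
$$\tfrac38\|(I-P_D)A_\ell\|_F^2\le\|(I-P_D)A_\ell S\|_F^2\le\|(A-A_\ell)S\|_F^2.$$
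This proves the first bound in (v). The second follows from $\|(I-P_D)A\|_F^2\le\|(I-P_D)A_\ell\|_F^2+\Delta$. ∎

### D. REFINEMENT

*Lemma 10:* Suppose that the conclusions of Lemma 9 hold. Outside sampling failures and a further event of probability at most $0.01$, the bases $Z,W$ produced by Stage 2 satisfy
$$\|(I-P_Z)A_\ell\|_F\le3\sqrt{\gamma\Delta},\qquad\|A_\ell(I-P_W)\|_F\le3\sqrt{\gamma\Delta}.$$

*Proof:* The case $\ell=0$ is trivial. Each iteration increases the dimension by at most $c$. Every basis therefore has dimension
$$d\le(L+1)c\le14L^2(k+\Delta/\mu).$$
If $\Delta\le k\mu$, then $d\le28L^2k$, and we use the first bound in (4). Otherwise $d\mu\le28L^2\Delta$, and we use the second. By Lemma 9(v), the right side of (4) is $O(L^3k\Delta/r)$ in both cases.

Write the two estimates in iteration $t$ as $Y_t=P_{Z_t}A+E_t$ and $Y_t'=AP_{W_t}+E_t'$, and put $\nu=\sqrt{\gamma\Delta}$. For large $C_2$, Markov's inequality and a union bound over the $2L$ products show that, except with probability $0.01$,
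$$\|U_\ell^TE_t\|_F\le\nu,\qquad\|E_t'V_\ell\|_F\le\nu\qquad\text{for all }t.$$

Define
$$f_t=\|(I-P_{Z_t})AV_\ell\|_F,\qquad g_t=\|U_\ell^TA(I-P_{W_t})\|_F.$$
The two quantities in the lemma are $f_L$ and $g_{L-1}$. The range of every $Z_t$ contains that of $D$, so $\|(I-P_{Z_t})A\|_2\le\sqrt\mu$.

We have $A=Y_t-E_t+(I-P_{Z_t})A$ and $Y_t(I-P_{W_t})=0$. Hence
$$g_t\le\nu+\sqrt\mu\,\|(I-P_{Z_t})U_\ell\|_F\le\nu+\sqrt\mu\min\{\sqrt\ell,\ f_t/\sigma_\ell\}.$$
Similarly, $A=Y_t'-E_t'+A(I-P_{W_t})$ and $(I-P_{Z_{t+1}})Y_t'=0$. Hence
$$f_{t+1}\le\nu+\sqrt\mu\,\|(I-P_{W_t})V_\ell\|_F\le\nu+\sqrt\mu\min\{\sqrt\ell,\ g_t/\sigma_\ell\}.$$

If $\ell\mu\le\gamma\Delta$, both bounds are at most $2\nu$. Otherwise $\sqrt\mu\le\sigma_\ell/2$, so each term of the sequence $f_0,g_0,f_1,\dots$ after the first is at most $\nu$ plus half of its predecessor. Then
$$\max\{f_L,g_{L-1}\}\le2\nu+2^{1-2L}\sqrt{300L\Delta}\le3\nu.\qquad∎$$

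The next lemma combines the two subspaces. A related statement for PSD matrices, under a spectral-norm hypothesis, appears in [9].

*Lemma 11:* Let $P,P'$ be orthogonal projectors, and put $f=\|(I-P)A_\ell\|_F$ and $g=\|A_\ell(I-P')\|_F$. Then
$$\|A-PA_\ell P'\|_F^2\le\Delta+(f+g)^2.$$

*Proof:* Assume $\ell\ge1$, and let $H=A_\ell-PA_\ell P'$. The orthogonal decomposition $H=(I-P)A_\ell+PA_\ell(I-P')$ gives $\|H\|_F^2\le f^2+g^2$. Also,
$$H=(I-P)A_\ell+A_\ell(I-P')-(I-P)A_\ell A_\ell^+A_\ell(I-P').$$
The first two terms are orthogonal to $A-A_\ell$ in the trace inner product. The last has nuclear norm at most $fg/\sigma_\ell$, while $\|A-A_\ell\|_2\le\sigma_\ell$. Thus $|\langle A-A_\ell,H\rangle|\le fg$. Expanding $\|A-A_\ell+H\|_F^2$ proves the claim. ∎

### E. PROOFS OF THEOREM 5 AND COROLLARY 6

*Accuracy.* Put $M=Z^TAW$, $u=\|A-ZMW^T\|_F$ and $v=\|M-M_k\|_F$. For every $M'$,
$$\|A-ZM'W^T\|_F^2=u^2+\|M-M'\|_F^2.\tag{10}$$
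The matrix $Z^TA_\ell W$ has rank at most $k$, so Lemmas 10 and 11 give $u^2+v^2\le(1+36\gamma)\Delta$.

If step 6 succeeds, (10) gives $\|\widehat M-M\|_F\le\gamma u$. Since $\widehat M_k$ is a best rank-$k$ approximation to $\widehat M$, the triangle inequality gives $\|M-\widehat M_k\|_F\le v+2\gamma u$. Therefore
$$\|A-AP_{W_*}\|_F^2\le u^2+(v+2\gamma u)^2\le(1+2\gamma)^2(1+36\gamma)\Delta.$$
Steps 7 and 8 each lose a factor of at most $1+\gamma$. The final squared error is at most $e^{42\gamma}\Delta\le(1+\epsilon)\Delta$. Both designs have at most $k$ columns, which gives the stated sizes and rank.

*Entries.* As long as no earlier failure has occurred, Theorem 3 and Lemma 9(i), (iv) bound the conditional expected cost of each call to Algorithm 1 by
$$\widetilde O\big(n+mk/\epsilon+\psi(1+\alpha m)\big).$$
By Markov's inequality, the total cost of the $O(L^2)$ such calls has the same form, except with probability $0.01$.

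Every basis has dimension $\widetilde O(k/\epsilon)$. The Stage 1 regressions, the draws in Algorithm 2, and steps 7 and 8 read $\widetilde O(k/\epsilon)$ rows and columns in total. Step 6 has $\widetilde O(k^2/\epsilon^2)$ unknowns and reads $\widetilde O(k^2/\epsilon^4)$ entries. This proves (5).

*Probability.* Sampling failures contribute $0.01$, Lemma 9 contributes $0.02$, and Lemma 10 contributes $0.01$. Stage 3 contributes $0.03$ and the cost bound contributes $0.01$. The sum is less than $0.1$.

*Arithmetic.* Store the Gram matrices of the row blocks of $D$ in a binary tree. For each $x$, the root gives $\|Dx\|_2^2$, and one descent samples $i$ with probability proportional to $(Dx)_i^2$ in $O(c^2L)$ operations. The leverage distribution of $W\otimes Z$ is a product distribution, so that matrix is never formed. All other large matrices are kept as factors of width $\widetilde O(k/\epsilon)$. The work is thus $\widetilde O(\operatorname{poly}(k/\epsilon))$ per row, per column and per entry read. This completes the proof of Theorem 5. ∎

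For the corollary, the definition of $\ell$ gives
$$\Delta\le\|A-A_k\|_F^2+k\|A\|_F^2/\psi.\tag{11}$$
Taking $\psi=2k/\eta$ proves (b).

For (a), run the algorithm with accuracy $\epsilon/3$ and $\psi=K+3k/\epsilon$. If $\ell=k$, the error bound is immediate. Otherwise $\sigma_k^2<\|A\|_F^2/\psi$, so
$$\|A-A_k\|_F^2\ge\|A\|_F^2-K\sigma_k^2\ge\frac{3k}{\epsilon\psi}\|A\|_F^2.$$
By (11), the approximation factor is at most $(1+\epsilon/3)^2\le1+\epsilon$. The extra cost $(3k/\epsilon)(1+\alpha m)$ is absorbed by the first term of (5). ∎

### F. PROOF OF THEOREM 8

We use two input distributions. By averaging, it suffices to consider a deterministic algorithm for each, and we may assume that it never repeats a query. The first distribution is related to the majority instances of [10]. The second adapts the hidden-entry argument [20] so that the supplied energies reveal nothing.

We use two standard facts [21, Theorems 4.4.5 and 4.6.1], each valid with probability at least $0.99$.

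- A $p\times q$ matrix with independent centered entries bounded by $2$ has spectral norm $O(\sqrt{p+q})$.
- If $q/p$ exceeds an absolute constant, all $p$ singular values of a uniform $p\times q$ sign matrix lie in $[\sqrt q/2,2\sqrt q]$.

*Part 1: $Q=\Omega((m+n)k/\epsilon)$.* The inputs will be sign matrices, whose row and column energies are fixed. By transposition we may assume $n\ge m$.

Split the rows into $k$ groups with sizes between $m/(2k)$ and $2m/k$, and let $G$ be the $m\times k$ indicator matrix of the groups. Let $X$ be a uniform $k\times n$ sign matrix, and put $\beta=\min\{1,\sqrt{32\epsilon}\}$. Given $X$, draw the entries of $A$ as independent signs with mean matrix $\beta GX$.

Since $\beta^2m/k\ge C_0$, the two facts show that, with probability at least $0.98$,
$$\tfrac14\beta\sqrt{mn/k}\le\sigma_k\le\sigma_1\le3\beta\sqrt{mn/k}.$$
On this event $\kappa_k^2\le144k\le K$, and a successful output satisfies
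$$\|A\|_F^2-\|A-\widehat A\|_F^2\ge\|A_k\|_F^2-\epsilon\|A-A_k\|_F^2\ge\epsilon mn.$$
For $\beta<1$, the last inequality uses $\|A_k\|_F^2\ge\beta^2mn/16=2\epsilon mn$. For $\beta=1$, it uses $A=A_k$.

Put $Y=\widehat A/\|\widehat A\|_F$, or $Y=0$ if $\widehat A=0$. The left side above is at most $\langle A,Y\rangle^2$. Since $0.98\cdot\frac23>\frac12$,
$$\mathbb E\langle A,Y\rangle^2\ge\epsilon mn/2.\tag{12}$$

Call the entries belonging to one row group and one column a *cell*. Conditional on the answers to the queries, distinct cells are independent. Let $x$ be the posterior mean of the hidden sign of a cell. A new query in that cell returns $y=\pm1$ with probability $(1+\beta xy)/2$, and changes $x$ to $(x+\beta y)/(1+\beta xy)$. This martingale increment is zero when $|x|=1$. Otherwise its second moment is
$$\frac{\beta^2(1-x^2)^2}{1-\beta^2x^2}\le\beta^2.$$
After all queries, therefore, $\mathbb E\sum_{\text{cells}}x^2\le\beta^2Q$.

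An unread entry has posterior mean $\beta x$. Hence the posterior mean $\bar A$ of $A$ satisfies $\mathbb E\|\bar A\|_F^2\le Q+2\beta^4mQ/k$. The answers determine $Y$. By independence of the cells and the Cauchy–Schwarz inequality within each cell, the posterior variance of $\langle A,Y\rangle$ is at most $2m/k$. Thus
$$\mathbb E\langle A,Y\rangle^2\le Q+\frac{2\beta^4mQ}{k}+\frac{2m}{k}\le\frac{2049\,\epsilon^2mQ}{k}+\frac{\epsilon mn}{4},$$
where the last step uses $m,n\ge C_0k/\epsilon^2$. Comparison with (12) gives $Q=\Omega(nk/\epsilon)$.

*Part 2: $Q=\Omega(\min\{mn,K(1+\alpha m)\})$.* We no longer assume $n\ge m$. Put
$$\rho=1+\alpha m,\qquad m'=\lfloor m/2\rfloor,\qquad n'=\lfloor n/2\rfloor,\qquad b=\lceil18mn/(K\rho)\rceil.$$
If $b>n'$, then $K\rho=O(m)$ and Part 1 suffices. Assume $b\le n'$.

The construction $GX$ with $k-1$ groups gives an $m'\times n'$ sign matrix $H$ of rank $k-1$ with $\sigma_{k-1}(H)^2=\Omega(mn/k)$. Let
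$$A^\circ=\begin{pmatrix}H&H\\H&H\end{pmatrix},$$
with one row or column repeated if $m$ or $n$ is odd. In each row of the upper left block, mark $\lfloor n'/b\rfloor$ disjoint segments of length $b$. The total number of segments is
$$s=m'\lfloor n'/b\rfloor=\Omega(\min\{mn,K\rho\}).$$

Obtain $A$ by multiplying one uniformly chosen segment by $-\sqrt\rho$. Every column then has energy $m$ or $(1+\alpha)m$, so the fixed list $N_j=m$ satisfies (2). Moreover, $\operatorname{rank}(A)\le k$ and $\|A\|_F^2\le2mn$.

Let $E$ be the change in the upper left block. It has rank one and $\|E\|_2^2\ge b\rho$. Delete any repeated row or column, subtract the second block row from the first, and subtract the second block column from the first. The result is $\operatorname{diag}(E,H)$. Each of the two subtractions is multiplication by a matrix of norm less than $\sqrt3$. For large $C_0$, it follows that
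$$\sigma_k(A)^2\ge\tfrac19\min\{b\rho,\ \sigma_{k-1}(H)^2\}\ge2mn/K.$$
Thus $\kappa_k^2\le K$. Since $A=A_k$, a successful output must equal $A$.

When its queries are answered according to $A^\circ$, the algorithm touches at most $Q$ segments. It gives the same output for every choice of an untouched segment, and that output is correct for at most one of them. Hence $(Q+1)/s\ge2/3$. Together with Part 1, this proves the theorem. ∎
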